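# An Elementary Proof of Average-Case Recovery in Compressed Motion Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse image on a two- or three-dimensional grid of side $d$ is projected along the coordinate axes, before and after its cells are permuted. The support and the permutation are independent and uniformly random. Dalitz, Petra and Schnörr state that, given the permutation, a suitably perturbed sensor determines the image among all nonnegative images with high probability, up to an explicit critical sparsity. We give an elementary, self-contained proof for this whole range, with probability tending to one as $d\to\infty$. The proof uses only the signs of a null vector. It therefore applies to every positive reweighting of the sensor, including the unperturbed one.

## 1 Introduction

**Overview, Motivation.** Let $D\in\{2,3\}$ and $n=d^D$, and let $A$ be the incidence matrix of the axis-parallel lines and the cells of the grid $[d]^D$. Call $\tilde A$ *admissible* if it is nonnegative and has the same zero pattern as $A$. Measuring an image $x$ and its permuted copy $Px$ amounts to applying the *compressed motion sensor*

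$$\tilde B=\begin{pmatrix}\tilde A\\ \tilde AP\end{pmatrix}. \tag{1}$$

The main result of Dalitz, Petra and Schnörr [3, Proposition 2] concerns a uniformly random binary vector $x$ with $s$ ones and an independent, uniformly random permutation matrix $P$. It asserts that, for $s\le s_{\rm crit}$ and some admissible perturbation $\tilde A$ of $A$,

$$\{z\ge 0:\ \tilde Bz=\tilde Bx\}=\{x\} \tag{2}$$

with high probability. That phrase is not quantified in [3]. Here it means with probability tending to one as $d\to\infty$, abbreviated w.h.p.

We prove that w.h.p. (2) holds for all admissible matrices at once. There are three steps:

1. A peeling rule discards cells on which $z-x$ must vanish.
2. After a bounded number of rounds, few empty cells remain compared with occupied ones.
3. The permutation is still uniform on the remaining occupied cells. A second solution would create a cycle among the remaining cells, and a geometric series bounds the probability of one.

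**Related Work.** The proof in [3] is a reference to the static analysis of Petra and Schnörr [8]; see the thesis [1] for more on the model. That analysis removes the zero measurements and computes the expected dimensions of the reduced system. It then applies Azuma's inequality, together with results on expansion and on the Kruskal rank of perturbed matrices [4]. We use none of these ingredients. This also avoids the step from an overdetermined reduced system to one of full column rank, which a count of rows and columns does not justify (Remark 1).

The sign condition we start from appears in [10] and [8]. Our peeling rule is a weakened form of the decoders in [2,5], whose success depends only on zero patterns, as Yakimenka and Rosnes showed [11]. The tree recursion is the method of [6]. Peeling for boundedly many rounds before treating small sets, and the conditional uniformity of what remains, are familiar from cores of random graphs and hypergraphs [7,9]. What we add is the adaptation to the sensor (1) and the device of protecting a few particles from peeling. This device lets a cycle count replace an expansion estimate for the grid.

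## 2 Sparse Recovery Guarantee

The critical sparsity of [3] is defined by $m_s=n_s$, where

$$m_s=2Dd^{D-1}\Big(1-(1-d^{1-D})^s\Big),\qquad n_s=n\Big(1+\sum_{k=1}^{2D}(-1)^k\binom{2D}{k}\Big(1-\frac{k(d-1)+1}{n}\Big)^{s}\Big). \tag{3}$$

To cover every root, we let $s_{\rm crit}$ be the largest real $s\in[1,n]$ with $n_s\le m_s$. The formulas (3) serve only as a definition. Throughout, $d$ is large and

$$\ell=2D-1,\qquad K=D\ell,\qquad c=\ell+0.05,\qquad p=\Big(\frac{\ell+0.04}{d}\Big)^{1/\ell}.$$

**Lemma 1.** *The number $\lambda=s_{\rm crit}/d^{D-1}$ satisfies $d\lambda^\ell\le \ell+o(1)$.*

*Proof.* Write $s=s_{\rm crit}$. We may assume $s\to\infty$. We have $m_s\le 2D\min(s,d^{D-1})$ and $n_s\ge n(1-64e^{-\lambda})$, so $\lambda<5$. The mean value theorem for finite differences gives some $\xi\in[1-2Dd/n,1]$ with

$$\begin{aligned}n_s&=n\big(1-(1-\tfrac1n)^s\big)+n\,s(s-1)\cdots(s-2D+1)\big(\tfrac{d-1}{n}\big)^{2D}\xi^{s-2D}\\ &\ge(1-o(1))\,s\,\big(1+d\lambda^\ell e^{-2D\lambda}\big).\end{aligned}$$

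Since $n_s\le 2Ds$, we get $d\lambda^\ell e^{-2D\lambda}\le\ell+o(1)$. This forces $\lambda\to0$, and the claim follows. □

**Particles and Ghosts.** Write $Pe_j=e_{\pi(j)}$ and take two copies of the grid, called *frames*. Cell $j$ has position $j$ in frame 1 and position $\pi(j)$ in frame 2. A *ray* is an axis-parallel line of a frame, and a *row* is a ray parallel to the first axis. Each cell lies on $2D$ rays, which index the positive entries of its column in (1).

Call $h\in\mathbb R^n\setminus\{0\}$ a *witness* for a set $S$ of cells if $h\ge0$ outside $S$ and $h$ takes both signs on every ray that meets $\operatorname{supp}h$. If (2) fails for some admissible matrix, then the difference $z-x$ of a second solution and $x$ is a witness for every $S\supseteq\operatorname{supp}x$.

We may therefore work with a slightly larger set. Let $S$ contain each cell independently with probability $p/d$, independently of $\pi$. Put $N=|S|$ and call the elements of $S$ *particles*. We use the following terms.

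- A ray is *crowded* if it contains at least two particles.
- A *candidate* is an unoccupied position whose $D$ rays in its frame all contain particles.
- A *ghost* is a cell whose two positions are both candidates.

Let $\kappa$ count the ordered pairs of distinct particles on a common ray, summed over both frames.

**Lemma 2.** *W.h.p. $N=(1+O(d^{-1/4}))\,pd^{D-1}$ and $\kappa\le\sqrt p\,N$, and every ray contains at most $10$ particles and at most $\Delta=\lceil(1+d^{-1/4})\,dp^{D-1}\rceil$ candidates.*

*Proof.* The sets $S$ and $\pi(S)$ have the same distribution. The estimate for $N$ is Chernoff's bound. We have $\mathbb E\kappa\le2Dp\,\mathbb EN$, and the expected number of rays with at least 11 particles is at most $2Dd^{D-1}p^{11}=o(1)$. Markov's inequality handles both.

A position on a ray $r$ is a candidate only if each of its other $D-1$ rays contains a particle outside $r$. Outside $r$, these $d(D-1)$ rays are pairwise disjoint, and each is occupied with probability at most $p$. So the number of candidates on $r$ is dominated by $\mathrm{Bin}(d,p^{D-1})$, whose mean is at least $d^{3/5}$. Chernoff's bound and a union bound finish the proof. □

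Up to the end of Lemma 6, we condition on sets $S$ and $\pi(S)$ with these properties. Then $\pi|_S$ and $\pi|_{S^c}$ are independent uniform bijections onto their images. Every candidate lies in the row of a particle, so each frame has at most $N\Delta$ candidates. Moreover,

$$N\Delta^2/n=(1+o(1))\,dp^\ell=\ell+0.04+o(1). \tag{4}$$

**Peeling.** Fix $\varepsilon\in(0,1)$ and *mark* each ray independently with probability $\varepsilon$. The marks will keep the set of surviving particles from becoming too small.

A ray is *blocked* by $U\subseteq S$ if it is marked, or crowded, or contains a ghost whose $D$ rays in the other frame all meet $U$. Set $U_0=S$ and

$$\begin{aligned}U_{t+1}&=\{i\in U_t:\ \text{all $2D$ rays of $i$ are blocked by }U_t\},\\ G_t&=\{\text{ghosts whose $D$ rays in frame 2 all meet }U_t\}.\end{aligned}$$

**Lemma 3.** *(a) Every witness for $S$ is supported on $U_t\cup G_t$.*

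*(b) Given the marks, the set $U_t$ and the values of $\pi$ outside $U_t$, the set $G_t$ is determined and $\pi|_{U_t}$ is a uniform bijection onto its image.*

*Proof.* (a) Every ray meeting $\operatorname{supp}h$ contains a negative cell, and negative cells are particles. Suppose that $S\cap\operatorname{supp}h\subseteq U_k$, which is true for $k=0$. Then every cell of $\operatorname{supp}h\setminus S$ is a ghost all of whose rays meet $U_k$, so it belongs to $G_k$. Each ray through a particle of $\operatorname{supp}h$ contains a second cell of $\operatorname{supp}h$, so it is crowded or contains such a ghost. Hence $S\cap\operatorname{supp}h\subseteq U_{k+1}$.

(b) It suffices to show that permuting the values of $\pi$ on $U_t$ changes none of $U_0,\dots,U_t,G_t$. This operation preserves the ghosts, their positions, the crowded rays, and $\pi(V)$ for every $V\supseteq U_t$. If $U_k$ is unchanged for some $k<t$, then so are the rays it blocks. Particles outside $U_t$ keep their rays, and particles in $U_t\subseteq U_{k+1}$ exchange blocked rays among themselves. So $U_{k+1}$ is unchanged. By induction so is $U_t$, and then so is $G_t$. □

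Define

$$\theta_0=1,\qquad \theta_{t+1}=1-(1-\varepsilon)\exp(-c\,\theta_t^K). \tag{5}$$

**Lemma 4.** *For fixed $t$ and $\varepsilon$, we have $\mathbb E|G_t|\le(c\,\theta_t^K+o(1))N$.*

*Proof.* Condition also on $\pi|_S$. To *test* a candidate is to reveal the other position of its cell. If the cell is a ghost, we say that it *lands* at the revealed position, and we call the $D$ rays there its *landing rays*.

*The exploration.* Test a fixed candidate $g$ of frame 1. If it is a ghost, make it the root of a tree. Whenever a ghost of depth less than $t$ is found, choose a particle on each of its landing rays. Each of these $D$ particles has $\ell$ further rays, which are the $K$ *branches* of the ghost. Process the branches one at a time, by revealing the mark and testing the untested candidates. The ghosts found in this way are the children.

During a test, call a particle *forbidden* if it lies on a crowded ray, on a ray through the tested position, or on a ray through a ghost found earlier. Abort if the test finds a ghost and

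- (i) one of its landing rays contains a forbidden particle, or
- (ii) the tested position lies on a second existing branch.

Suppose there is no abort. Each chosen particle is alone on all its rays and is chosen only once, so the branches are distinct and not crowded. When a branch is created, it contains no ghost found so far. By (i) and (ii), no ghost on it is found later from another ray. Thus all ghosts on a branch become children when it is processed.

Call a ghost of depth $k$ *alive* if its landing rays all meet $U_{t-k}$. The root is alive exactly when $g\in G_t$. If a ghost of depth $k<t$ is alive, its chosen particles lie in $U_{t-k}$, so its branches are blocked by $U_{t-k-1}$. Hence each of its branches is marked or carries an alive child.

*The probabilities.* Fix $M$, and stop also if more than $M$ ghosts are found. There are then $O(\Delta)$ tests, each revealing a uniform choice among $(1-o(1))n$ positions. Given the past, a test finds a ghost with probability at most $q=(1+o(1))N\Delta/n$. By (4), $q\to0$ and $\Delta q\to\ell+0.04$.

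There are at most $\kappa+O(1)=o(N)$ forbidden particles, and their rays contain $o(N\Delta)$ candidates. So a test triggers (i) with probability $o(q)$. Two rays of a frame share at most one position, so only $O(1)$ tests can trigger (ii). Thus the first test aborts with probability $o(q)$. Given that a root is found, a later abort has probability $O(\Delta)\,o(q)+O(q)=o(1)$.

Given the past, the number of children on a branch is dominated by $\mathrm{Bin}(\Delta,q)$. This is dominated by $\mathrm{Poisson}(c)$, because $-\Delta\ln(1-q)\le c$. We can therefore embed the explored tree in a random tree $T$, truncated at depth $t$, in which each node has $K$ branches. Each branch of $T$ is independently marked with probability $\varepsilon$ and carries an independent $\mathrm{Poisson}(c)$ number of children.

Call a node of $T$ *good* if it has depth $t$, or if each of its branches is marked or carries a good child. By (5) and induction, the root is good with probability $\theta_t^K$. If the exploration runs to completion, every alive ghost is good. Hence

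$$\Pr(g\in G_t)\le q\,\big(\theta_t^K+\Pr(|T|>M)+o(1)\big).$$

Sum over the at most $N\Delta$ choices of $g$. Since $T$ is finite and its law does not depend on $d$, letting $M\to\infty$ after $d\to\infty$ proves the lemma. □

**Lemma 5.** *There is a constant $\gamma\in(0,1)$, independent of $\varepsilon$, with $\theta_t\le\gamma^t+\varepsilon/(1-\gamma)$.*

*Proof.* Here $(c,K)$ is $(3.05,6)$ or $(5.05,15)$. We claim that

$$c(1-e^{-\mu})^K<\mu\qquad\text{for all }\mu>0. \tag{6}$$

This is clear for $\mu\ge c$. For $\mu\le1$, the left side is at most $c(1-1/e)^5\mu<\mu$.

On $[1,c]$, the function $\psi(\mu)=e^\mu(c-\mu)/\mu$ is less than $K$ at both endpoints. Its critical points solve $\mu(c-\mu)=c$. There are none for $c=3.05$. For $c=5.05$ they are $1.373\ldots$ and $3.676\ldots$, where $\psi<10.6$ and $\psi<14.8$ respectively. So $\psi<K$ on $[1,c]$, and (6) follows from

$$\ln(c/\mu)\le(c-\mu)/\mu<Ke^{-\mu}\le-K\ln(1-e^{-\mu}).$$

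Substituting $\theta=1-e^{-\mu}$ in (6) shows that $(1-e^{-c\theta^K})/\theta<1$ on $(0,1)$. This continuous ratio is also less than 1 at $\theta=1$ and tends to 0 as $\theta\to0$. It is therefore bounded by some $\gamma<1$, and (5) gives $\theta_{t+1}\le\gamma\theta_t+\varepsilon$. □

**Counting Cycles.** We now use the randomness that peeling has left untouched.

**Lemma 6.** *Condition as in Lemma 3(b), and suppose that $u=|U_t|>0$. Then $S$ has a witness with probability at most $2\beta$, where*

$$\beta=100\,e\,|G_t|/u+(e\kappa/u)^2.$$

*Proof.* Given a witness, send each negative cell to a positive cell in its row of frame 1. Send each positive cell to a negative cell in its row of frame 2. This map has a cycle $i_1,g_1,\dots,i_k,g_k$ of distinct cells, with the $i_a$ negative. By Lemma 3(a), $i_a\in U_t$ and $g_a\in U_t\cup G_t$. Record the cycle by the $k$ quadruples

$$\big(i_a,\ g_a,\ \pi(g_a),\ \pi(i_{a+1})\big),\qquad i_{k+1}=i_1.$$

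In each quadruple, the first two positions share a row, and so do the last two. By Lemma 2, there are at most $100|G_t|$ possible quadruples in which $g_a$ is a ghost. There are at most $\kappa^2$ in which it is a particle.

A record with $b$ quadruples of the second kind prescribes $\pi$ on $k+b$ distinct cells of $U_t$. By Lemma 3(b), it occurs with probability at most

$$\frac1{u(u-1)\cdots(u-k-b+1)}\le (u!)^{-(k+b)/u}\le(e/u)^{k+b}.$$

Summing over records of length $k$ gives at most $\beta^k$. Finally, $\min\{1,\sum_{k\ge1}\beta^k\}\le2\beta$. □

**Proposition 1.** *Let $D\in\{2,3\}$ and $s\le s_{\rm crit}$. Let $x\in\{0,1\}^n$ be uniform among the vectors with $s$ ones, and let $P$ be an independent uniform permutation matrix. With probability tending to one as $d\to\infty$, uniformly in $s$, equation (2) holds for every admissible $\tilde A$.*

*Proof.* Condition on $S$ and $\pi(S)$ as in Lemma 2. At least $N-\kappa$ particles lie on no crowded ray. Each of them independently has all its rays marked with probability $\varepsilon^{2D}$, in which case it is never peeled. Hence $|U_t|\ge\varepsilon^{2D}N/2$ w.h.p. Since $\kappa=o(N)$, Lemmas 4 and 6 give

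$$\Pr(S\text{ has a witness})\le400\,e\,c\,\varepsilon^{-2D}\theta_t^K+o(1).$$

The error terms are uniform in the conditioning, so by Lemma 2 this bound also holds unconditionally. Let $d\to\infty$ and then $t\to\infty$. By Lemma 5, the bound becomes $O(\varepsilon^{K-2D})$. As $K>2D$ and $\varepsilon$ is arbitrary, w.h.p. $S$ has no witness.

By Lemmas 1 and 2, $N\ge s_{\rm crit}$ w.h.p. Conditionally on this event, a uniform $s$-subset of $S$ is a uniform $s$-subset of all cells and is independent of $\pi$. We may therefore take it to be $\operatorname{supp}x$. A failure of (2) would then give a witness for $S$. □

The small, column-normalized perturbations used in [3] are admissible, so Proposition 1 contains [3, Proposition 2]. It also covers $\tilde A=A$, for which recovery was observed experimentally in [3, Sect. 4].

*Remark 1.* Consider a particle with two rays that contain no ghost and no other particle. These rays give proportional rows in the reduced matrix of [3], whatever the perturbation. By the bound on tests in Lemma 4, a particle on no crowded ray has this property with probability at least $(1-q)^{2\Delta}\ge e^{-2c}$. The property persists when other particles are deleted. So the expected rank of the reduced matrix falls short of its expected number of rows by a constant multiple of $s$. The condition $m_s=n_s$ leaves no margin for this loss, which is why we argue with signs.

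## 3 Joint Recovery of Signal and Motion

Put $y=Px$. The joint linear program of [3], with cost matrix $C$, is

$$\min_{v,w,W\ge0}\ \operatorname{tr}(C^\top W)\quad\text{subject to}\quad \tilde Av=\tilde Ax,\quad \tilde Aw=\tilde Ay,\quad W^\top\mathbb 1=v,\quad W\mathbb 1=w. \tag{7}$$

Corollary 1 of [3] asserts recovery for some nonnegative cost matrix, which may depend on the true motion. This follows directly from Proposition 1.

**Corollary 1.** *Under the assumptions of Proposition 1, let $C=\mathbb 1\mathbb 1^\top-P$. Then w.h.p., for every admissible $\tilde A$, the unique minimizer of (7) is $(x,\,y,\,P\operatorname{Diag}(x))$.*

*Proof.* This point is feasible and has cost zero, which is the minimum. In any feasible point of cost zero, $W$ is supported on the support of $P$. Hence $W=P\operatorname{Diag}(v)$ and $w=Pv$. The constraints give $\tilde Bv=\tilde Bx$, so $v=x$ by Proposition 1. □

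## 4 Conclusion

For uniformly random support and motion in two or three dimensions, recovery up to $s_{\rm crit}$ follows from a sign condition, a scalar recursion and a cycle count. No perturbation has to be constructed, and no rank or expansion estimate is needed. The guarantee is asymptotic in $d$, and we have not derived a rate of convergence.
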